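# Model quality in football without the Markov assumption: A sharp guarantee for Expected Threat action values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expected Threat (xT) model values football actions by fitting a Markov chain on $M$ game states to $N$ events. Its error has been studied inside that chain, although play on a grid is not Markov. We bound its error against the game itself, where the value of an action is the change in the true scoring probability given everything that has happened. For independent possessions with an arbitrary law, the root mean square error of the xT action values is at most $2\,\mathrm{Res}+\sqrt{2M/N}$. Here $\mathrm{Res}$ is the spread of the true scoring probability within game states. The bound needs no Markov property and no condition on how often states are visited. It contains no logarithm and no factor for the length of possessions. The factor 2 and the order $\sqrt{M/N}$ are optimal, and no such bound holds for the xT-values themselves. We also give a data-driven choice of grid with a guarantee on the total error. Under smoothness and moment conditions, player ratings have error $O(N^{-1/2}+1/M+M/N)$, and the parametric rate is guaranteed exactly when $M$ is of order $\sqrt N$.

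**Keywords:** Expected Threat, Model misspecification, Oracle inequality, Temporal difference learning, Effective resistance, Football scouting

## 1 Introduction

The Expected Threat model (Rudd, 2011; Singh, 2018) divides the pitch into cells and estimates the probability of scoring from each. Clubs mostly use differences of these probabilities. An action is worth the change in xT that it causes, and a player is rated by adding up such changes.

Van Arem, Söhl, Bruinsma and Jongbloed (2026) asked how the quality of this model depends on the number of game states $M$ and the number of training events $N$. Assuming a Markov chain with evenly visited states, they bounded the largest estimation error by a multiple of $M^{3/2}\sqrt{\log(M)/N}$. The multiple grows when possessions are long. They then used simulations to obtain rules for choosing the grid. They identified the modelling assumptions as a second source of error and left it aside.

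A club is exposed to both errors, and a grid can only be chosen well by weighing one against the other. The Markov assumption is also a real concern. The fitted chain joins the first part of one possession to the second part of another whenever they meet in a cell. Each join confuses slightly different situations, and these confusions can add up until the fitted xT-values are far from the truth, even with unlimited data.

This paper has two aims: (1) to bound the total error of the model relative to the real game, and (2) to determine what this implies for the grid and for player ratings. The main result is that errors do not add up in the action values. Whatever the law of a possession,

$$\text{error of the action values}\ \le\ 2\times\text{spread of the true threat within states}\ +\ \sqrt{2M/N}.$$

Section 2 describes the model without the Markov assumption and discusses earlier work. Section 3 states the bound and the results on grid selection and player ratings. Section 4 shows that the bounds are sharp, and Section 5 turns them into guidelines. All proofs are in the Appendix.

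## 2 Expected Threat model

### 2.1 Theoretical framework

A possession consists of $\tau\ge1$ actions and ends with a goal ($Y=1$) or without one ($Y=0$). Let $\mathcal F_t$ be the information just before action $t$. It may contain the positions of all players and the whole course of the possession, whether recorded or not. We require only that $(\mathcal F_t)$ is a filtration, that $\{\tau<t\}$ and $Y1\{\tau<t\}$ are $\mathcal F_t$-measurable, and that $E\tau<\infty$. The *true threat* and the *true action value* are

$$V_t=P(Y=1\mid\mathcal F_t),\qquad \Delta_t=V_{t+1}-V_t .$$

By construction, $V$ is a martingale with $V_{\tau+1}=Y$.

The game state $S_t\in\{1,\dots,M\}$ is any $\mathcal F_t$-measurable summary chosen in advance, such as the cell containing the ball. In the classical setting, the states form a Markov chain and $V_t=xT(S_t)$. We do not assume this.

### 2.2 Estimation

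The data are the states and outcomes of $n$ independent copies of a possession, and $N=nE\tau$ is the expected number of actions. A sum without limits runs over all actions of all possessions. For an array indexed by these actions, $\|z\|^2=\sum z_t^2$.

Let $\hat g(s)$ be the fraction of actions from $s$ that score, and $\hat T(s,s')$ the fraction that lead to $s'$. The fitted model solves $\widehat{xT}=\hat g+\hat T\,\widehat{xT}$ on the visited states and is zero elsewhere. Observed transitions lead from every visited state to the end of a possession, so the solution is unique and lies in $[0,1]^M$. We take it to be computed exactly.

Any $f\in\mathbb R^M$ gives action values $\Delta^f_t=f(S_{t+1})-f(S_t)$ for $t<\tau$, and $\Delta^f_\tau=Y-f(S_\tau)$. Write $\hat\Delta$ for those of $\widehat{xT}$. The fitted equation says that they sum to zero in every state:

$$\sum h(S_t)\,\hat\Delta_t=0\qquad\text{for all }h\in\mathbb R^M. \tag{1}$$

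### 2.3 Game states that are not Markov

In reinforcement learning, (1) is known as batch temporal difference learning with state aggregation. For Markov states, Cheikhi and Russo (2023) showed asymptotically that it can estimate differences of values much better than values. Mou and Qian (2024) gave finite-sample bounds that allow rarely visited states.

When the states only approximate the situation, the usual bounds concern the values and grow with the horizon, here the length of a possession. This holds with unlimited data (Tsitsiklis and Van Roy, 1997) and along an observed trajectory (Lazaric et al., 2012). It cannot be avoided in general (Mou et al., 2020).

Some exceptions are known. Van Roy (2006) removed a horizon factor from the performance loss of state aggregation, and Mou and Zhu (2024) removed one for elliptic diffusions. Closest to our approach, Ollivier (2018) observed that the error in action values is a Dirichlet norm, which the expected temporal difference update minimises for reversible chains. Liu and Olshevsky (2021) used this norm without reversibility to study convergence to the limit of the algorithm on a mixing chain. We know of no earlier finite-sample bound on the total error that is free of the Markov property, the visit frequencies and the horizon at once.

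### 2.4 Quantifying the model quality

We measure quality by the root mean square error of the action values. We compare it with the *resolution* of the game states:

$$\mathrm{Err}=\Big(\frac{E\|\hat\Delta-\Delta\|^2}{N}\Big)^{1/2},\qquad \mathrm{Res}=\Big(\frac{E\beta^2}{N}\Big)^{1/2},\qquad \beta^2=\min_{f\in\mathbb R^M}\sum\big(V_t-f(S_t)\big)^2 .$$

The resolution is the standard deviation of the true threat within states. It is zero in the classical setting. The error refers to the matches on which the model is fitted. New matches are treated in Proposition 5.

## 3 Theoretical results

We regard the data as an electrical network. Add a ground vertex $0$ and set $S_0=S_{\tau+1}=0$, so that each possession is a closed walk $0,S_1,\dots,S_\tau,0$. The network $G$ has one undirected edge of unit resistance for every step of every walk.

For $h\in\mathbb R^M$, extended by $h(0)=0$, and for $z$ supported on the states in $G$, define

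$$\mathcal E_G(h)=\sum_{\text{edges }\{s,s'\}}\big(h(s)-h(s')\big)^2,\qquad \|z\|_G=\sup\{\langle h,z\rangle:\mathcal E_G(h)\le1\}.$$

The same definitions apply to any connected network containing $0$. The norm $\|\cdot\|_G$ is Euclidean and can only decrease when edges are added. With $\mathbf 1_s$ the unit vector of state $s$ and $\mathbf 1_0=0$, the *effective resistance* is $R_G(s,s')=\|\mathbf 1_s-\mathbf 1_{s'}\|_G^2$.

### 3.1 Split of the error

The sampling noise is collected in the vector $\xi=\sum\Delta_t\mathbf 1_{S_t}$, whose entry $s$ is the total true value of the actions from $s$.

**Proposition 1.** *Let $f\in\mathbb R^M$ and $r_t=V_t-f(S_t)$. For every data set,*

$$\max\Big\{\|\hat\Delta-\Delta\|,\ \mathcal E_G(\widehat{xT}-f)^{1/2}\Big\}\le2\|r\|+2\|\xi\|_G .$$

*This remains true if $V_1,\dots,V_\tau$ are replaced by arbitrary numbers, with $V_{\tau+1}=Y$ and with $\Delta$ and $\xi$ defined accordingly.*

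The modelling error thus enters with a factor 2, however long the possessions are.

### 3.2 Statistical error

It remains to bound $\|\xi\|_G$. This is a self-normalised martingale, in which the network depends on the same randomness as $\xi$. Standard bounds for such quantities involve regularisation and a logarithm (Abbasi-Yadkori et al., 2011; see Chen et al., 2026, for recent work). Here there is a further difficulty. The noise sits on the vertices, while the normalisation comes from the edges. Bounding each resistance by a path length, as in an auxiliary step of Mou and Qian (2024), would bring the horizon back.

Instead, we bound all resistances together. Let $G_{i,t}$ consist of all possessions other than $i$ and the initial part $0,S_1,\dots,S_t$ of possession $i$. Let $q_i$ be the largest value of $R_{G_{i,t}}(0,S_t)$ over the actions $t$ of possession $i$.

**Proposition 2.** *For every data set, $q_1+\dots+q_n\le M$.*

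A single possession therefore meets a resistance of at most $M/n$ on average. Adding the possessions one at a time would give a harmonic sum, and hence a logarithm. We avoid it by counting the noise of the added possession twice and using symmetry.

**Proposition 3.** *For every law of a possession and all $n$ and $M$,*

$$E\|\xi\|_G^2\le \frac M2\qquad\text{and}\qquad P\big(\|\xi\|_G>4x\sqrt M\big)\le3e^{-x}\quad(x>0).$$

### 3.3 Total error

Propositions 1 and 3 give the main result.

**Theorem 4.** *For every law of a possession, every definition of $M$ game states and every $n$,*

$$\mathrm{Err}\ \le\ \underbrace{2\,\mathrm{Res}}_{\text{modelling error}}+\underbrace{\sqrt{2M/N}}_{\text{estimation error}} . \tag{2}$$

*Moreover, with probability at least $1-\alpha$,*

$$\|\hat\Delta-\Delta\|\le2\beta+8\sqrt M\log(3/\alpha). \tag{3}$$

Possessions may have arbitrary memory and may return to a state any number of times. Some states may be seen once or never. None of this affects the bound, which has the form familiar from a regression with $M$ parameters and $N$ independent observations.

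The next proposition covers dependent possessions and the valuation of matches outside the training set.

**Proposition 5.**

*(a) Let the $n$ possessions follow one another with arbitrary laws and arbitrary dependence. Let $\mathcal F_t$ include all information from earlier possessions, and let $N$ be the expected total number of actions. Then*

$$\mathrm{Err}\le2\,\mathrm{Res}+\sqrt{\big(2+\log(1+2N/M)\big)M/N}.$$

*(b) Let $\hat\Delta^{\rm out}$ value each possession with the model fitted to the other $n-1$. For every data set,*

$$\|\hat\Delta^{\rm out}-\hat\Delta\|^2\le4M\max_i\tau_i .$$

### 3.4 Choice of the grid

The resolution cannot be observed, but the distance between the action values of two fitted models can. Because the last term of (3) contains no unknown quantity, the method of Goldenshluger and Lepski (2011) applies. For selection among general value models under a coercivity condition, see van der Laan et al. (2026).

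Consider $K$ grids with $M_1\le\dots\le M_K$ states. Let $\hat\Delta^{(k)}$ and $\beta_k$ belong to grid $k$, and put

$$p_k=8\sqrt{M_k}\log(3K/\alpha),\qquad \Gamma_k=\max_{j\ge k}\big(\|\hat\Delta^{(k)}-\hat\Delta^{(j)}\|-p_k-p_j\big)_+ .$$

**Theorem 6.** *Let $\hat k$ minimise $\Gamma_k+p_k$, and let $\bar\beta_k=\max_{j\ge k}\beta_j$. With probability at least $1-\alpha$,*

$$\|\hat\Delta^{(\hat k)}-\Delta\|\le3\min_k\,(2\bar\beta_k+p_k).$$

If each grid refines the previous one, then $\bar\beta_k=\beta_k$. The selected grid then comes within a factor 3 of the best of the $K$ guarantees, without any access to the ground truth.

### 3.5 Player ratings

A rating adds up many action values, so errors can cancel. To quantify this, we compare it with the rating from an infinitely fine grid and unlimited training data.

Let $X_t\in[0,1]^2$ be the exact ball position and $S_t$ its cell. For a function $h$ on the pitch, put $h(X_{\tau+1})=0$. The *grid-free* Expected Threat is a function $v$ with values in $[0,1]$ whose action values $\delta_t=v(X_{t+1})-v(X_t)+Y1\{t=\tau\}$ satisfy

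$$E\sum h(X_t)\,\delta_t=0\qquad\text{for all bounded measurable }h. \tag{4}$$

This is the equation $xT=g+T\,xT$ with the average transition probabilities from exact positions. It does not assume the Markov property. If the true threat is a function of the position, that function satisfies (4) and $\delta=\Delta$.

Let $a_t\in\{0,1\}$ mark the actions credited to a player, for example his completed passes. The marks are part of the possession and may depend on it in any way. The estimated and grid-free ratings are

$$\hat\theta=\frac1N\sum a_t\hat\Delta_t,\qquad\theta=\frac1N\sum a_t\delta_t .$$

A *profile* of the player is a function $w$ with

$$E\sum\big(a_t+w(X_t)\big)\big(h(X_{t+1})-h(X_t)\big)=0\qquad\text{for all bounded measurable }h. \tag{5}$$

It describes how sensitive the rating is to the model's direct scoring probability at each position. For possessions of one action, $w(x)=-P(a_1=1\mid X_1=x)$. Let $\varepsilon_v^2=\min_fN^{-1}E\sum(v(X_t)-f(S_t))^2$, and define $\varepsilon_w$ in the same way.

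**Theorem 7.** *Suppose the player has a profile with $|w|\le b$. Suppose also that $E[\tau^4\mid\text{the possession visits }s]\le H^4$ for every state $s$ that can be visited. Then*

$$E|\hat\theta-\theta|\le\frac{(3b+1)H}{\sqrt N}+2\Big(\varepsilon_v+H^2\sqrt{M/N}\Big)\Big(\varepsilon_w+(2b+1)H^2\sqrt{M/N}\Big).$$

*In particular, if $v$ and $w$ are $L$-Lipschitz and the grid consists of $M$ equal squares, then*

$$E|\hat\theta-\theta|\le C(b,H,L)\Big(\frac1{\sqrt N}+\frac1M+\frac MN\Big). \tag{6}$$

The grid enters only through a product of two errors. Such products are known from doubly robust estimators, which estimate $w$ explicitly (Kallus and Uehara, 2022). The ordinary xT rating has this property with no estimate of $w$, no sample splitting and no lower bound on visit frequencies. The term $M/N$ is an own-observation bias of the kind studied by Newey and Robins (2018). Guan et al. (2026) found that reusing the training matches is nearly harmless for league-level models of fixed size. Bound (6) shows how its effect on a rating can grow with the grid.

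## 4 Sharpness

### 4.1 Action values

**Proposition 8.**

*(a) For all $c<2$ and $C>0$, there are a law with $M=2$ and an $n$ such that*

$$\Big(E\min_f\|\Delta^f-\Delta\|^2\Big)^{1/2}>c\,(E\beta^2)^{1/2}+C .$$

*(b) For $n\ge M$ and every estimator of the action values, there is a law with $\mathrm{Res}=0$ under which that estimator has $\mathrm{Err}\ge\sqrt{M/(30N)}$.*

*(c) For every $\varepsilon>0$, there are a law and an $f$ with $|V_t-f(S_t)|\le\varepsilon$ at all actions, such that almost surely*

$$\liminf_{n\to\infty}\frac1N\sum\big(\widehat{xT}(S_t)-V_t\big)^2\ge\frac1{16}.$$

By (a), no table of state values can improve the factor 2, even if it is chosen with knowledge of the truth. By (b), no method improves the order of the estimation error. By (c), Theorem 4 has no counterpart for the xT-values. They can be wrong by $1/4$ with unlimited data and an arbitrarily good resolution.

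### 4.2 Player ratings

**Proposition 9.** *There is a law satisfying the conditions of (6) with $b=H=L=1$ such that, for all $N$ and all square grids,*

$$E|\hat\theta-\theta|\ge\frac1{72}\Big(\frac1M+\min\Big\{\frac MN,1\Big\}\Big).$$

Together with (6), this shows that an error of order $N^{-1/2}$ is guaranteed if and only if $M$ is of order $\sqrt N$.

## 5 Application

### 5.1 Model validity

The estimation term in (2) can be evaluated from $M$ and $N$ alone. For one season on a $16\times12$ grid, with $N=620{,}000$ and $M=192$, it equals $0.025$. This figure is a worst case over all games and makes no use of the rarity of goals. Comparing Theorem 4 with Proposition 5(b) suggests a first guideline. *When valuing individual actions, include the evaluated matches in the fit.*

### 5.2 Selecting the grid size

Suppose the true threat differs from an $L$-Lipschitz function of the ball position by $\varepsilon_0$ in root mean square. On a square grid, $\mathrm{Res}\le\varepsilon_0+L/\sqrt{2M}$, so

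$$\mathrm{Err}\le2\varepsilon_0+L\sqrt{2/M}+\sqrt{2M/N}.$$

The right side is smallest at $M=L\sqrt N$, where it equals $2\varepsilon_0+2\sqrt{2L}\,N^{-1/4}$. Player ratings call for the same order of $M$. This gives a second guideline. *Double the number of game states when the amount of data is multiplied by four.* Theorem 6 can be used when the smoothness is unknown.

Van Arem et al. (2026) select the finest grid whose simulated error, proportional to $M^{1.01}/N^{0.513}$, stays below a threshold. This amounts to $M\propto N^{0.51}$. Our results show that this exponent is essentially the right one once the modelling error is counted.

### 5.3 Scouting

A player can be assigned the wrong quartile only if he is wrongly ordered against another player. Take $M$ of order $\sqrt N$ under the conditions of (6). By Markov's inequality, the event that two ratings differ by more than $\gamma$ and are estimated in the wrong order has probability $O(1/(\gamma\sqrt N))$. Resolving a gap $\gamma$ between players therefore needs only of order $\gamma^{-2}$ events, even though the bound for single actions decreases like $N^{-1/4}$.

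## 6 Discussion

The Expected Threat model is built on a Markov chain, but the accuracy of its action values does not rely on one. It is enough that the true threat varies little within states and that $M$ is small compared with $N$. For a designer of game states, this replaces the goal of making the game memoryless by the goal of grouping situations of similar threat. Nothing in the proofs is specific to football, so Theorem 4 applies to batch temporal difference learning with state aggregation for any binary final outcome.

The results have limits. They concern averages over actions and give no guarantee for one particular rare state. The resolution includes unrecorded information, so it cannot be read off from event data. Theorem 7 depends on the lengths of possessions, and its target is the grid-free rating of the observed actions, not future performance. The constants in (3) and Theorems 6 and 7 are conservative, and we have not tested the selection rule on match data.

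Van Arem et al. (2026) observed that high-threat states cause most of the error. It remains open whether $M$ in (2) can be replaced, up to a constant, by a sum in which each state counts only as much as its largest threat.

## Appendix: Proofs of propositions and theorems

We use three classical facts about a finite connected network of unit resistors, in which loops and parallel edges are allowed (Lyons and Peres, 2016, Chapters 2 and 4).

- Effective resistance satisfies the triangle inequality.
- The effective resistance across an edge is the fraction of spanning trees that contain it (Kirchhoff).
- The sum of these resistances over all edges is the number of vertices minus one (Foster, 1949).

For $h,k\in\mathbb R^M$, write $\nabla h_t=h(S_t)-h(S_{t-1})$ for $1\le t\le\tau+1$, and

$$\mathcal B(h,k)=\sum h(S_t)\big(k(S_t)-k(S_{t+1})\big).$$

Apply $x(x-y)=\frac12(x-y)^2+\frac12(x^2-y^2)$ to every step of a closed walk. The last terms telescope, so

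$$\mathcal B(h,h)=\tfrac12\mathcal E_G(h). \tag{7}$$

In particular, $\mathcal B$ is nondegenerate on the visited states.

**Proof of Proposition 1.** We work on the visited states. Put $u=\widehat{xT}-f$ and $r_{\tau+1}=0$. For $1\le t\le\tau$,

$$\hat\Delta_t-\Delta_t=\nabla u_{t+1}-r_{t+1}+r_t. \tag{8}$$

Multiply by $h(S_t)$ and sum. By (1) and summation by parts,

$$\mathcal B(h,u)=\langle h,\xi\rangle+\sum r_t\nabla h_t\qquad\text{for all }h.$$

Hence $u=u'+u''$, where $\mathcal B(h,u')=\langle h,\xi\rangle$ and $\mathcal B(h,u'')=\sum r_t\nabla h_t$ for all $h$.

Taking $h=u'$ and using (7) gives $\mathcal E_G(u')^{1/2}\le2\|\xi\|_G$. Taking $h=u''$ gives $\mathcal E_G(u'')=2\sum r_t\nabla u''_t$. Thus $\mathcal E_G(u'')^{1/2}\le2\|r\|$, which proves the bound on $\mathcal E_G(u)$. The same identity gives

$$\sum_{i=1}^n\sum_{t=1}^{\tau_i+1}(\nabla u''_t-r_t)^2=\|r\|^2 .$$

Now write the right side of (8) as $\nabla u'_{t+1}+(\nabla u''_{t+1}-r_{t+1})+r_t$. These three arrays have norms at most $2\|\xi\|_G$, $\|r\|$ and $\|r\|$. ∎

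**Proof of Proposition 2.** Let $t_i$ attain the maximum that defines $q_i$, and let $P_i$ be the initial part of possession $i$ up to $S_{t_i}$. Let $G'$ consist of the edges of $P_1,\dots,P_n$, with multiplicity. It is connected, has at most $M+1$ vertices, and is contained in every $G_{i,t_i}$. By monotonicity and the triangle inequality,

$$q_i\le R_{G'}(0,S_{t_i})\le\sum_{\{s,s'\}\in P_i}R_{G'}(s,s').$$

Sum over $i$ and apply Foster's identity to $G'$. ∎

**Proof of Proposition 3.** Let $Z_k$ be $\|\xi\|_G$ computed from the first $k$ possessions, with $Z_0=0$. Let $\xi_i$ be the contribution of possession $i$ to $\xi$, and put $D_i=\|\xi+\xi_i\|_G$. We use the two functions

$$\Psi(z,y)=z^2-4y\qquad\text{and}\qquad\Psi(z,y)=\cosh(\lambda z)\,e^{-8\lambda^2y},\quad0<\lambda\le\frac1{4\sqrt M}.$$

Both are jointly convex, increasing in $z\ge0$ and decreasing in $y$.

*Step 1: adding one possession.* We show that

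$$E\,\Psi(D_n,q_n/4)\le E\,\Psi(Z_{n-1},0). \tag{9}$$

Condition on the first $n-1$ possessions and follow possession $n$. For $t\le\tau$, let $\|\cdot\|_t$ be the norm of $G_{n,t}$, and define the $\mathcal F_t$-measurable quantities

$$x_t=\sum_{i<n}\xi_i+2\sum_{j<t}\Delta_j\mathbf 1_{S_j},\qquad Q_t=\max_{j\le t}\|\mathbf 1_{S_j}\|_j^2 .$$

By Proposition 2, $Q_t\le q_n\le M$. Put

$$\psi_t(d)=\Psi\Big(\|x_t+2d\,\mathbf 1_{S_t}\|_t,\ Q_t\big(V_t+d-\tfrac12\big)^2\Big).$$

We claim that $\psi_t$ is concave on the interval where $V_t+d\in[0,1]$. For the first choice of $\Psi$, we have $\psi_t''=8\|\mathbf 1_{S_t}\|_t^2-8Q_t\le0$.

For the second choice, put $\sigma=\lambda\sqrt{Q_t}\le\frac14$ and write $\psi_t=CF$, where

$$C=\cosh z,\qquad z(d)=\lambda\|x_t+2d\,\mathbf 1_{S_t}\|_t,\qquad F(d)=e^{-8\sigma^2(V_t+d-1/2)^2}.$$

The factor $C$ is handled as in Pinelis (1994). Where $z>0$, we have $z''\ge0$ and $(z')^2+zz''=\frac12(z^2)''\le4\sigma^2$. Since $\sinh z\le\min\{1,z\}\cosh z$, it follows that $|C'|\le2\sigma C$ and $C''\le4\sigma^2C$. These bounds extend to $z=0$ because $C$ is smooth. From $|V_t+d-\frac12|\le\frac12$ we get $|F'|\le8\sigma^2F$ and $F''\le(64\sigma^4-16\sigma^2)F$. Therefore

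$$\psi_t''\le\sigma^2(-12+32\sigma+64\sigma^2)\,CF\le0,$$

which proves the claim.

Set $J_t=\psi_t(0)$ for $t\le\tau$, and $J_t=\Psi(D_n,q_n/4)$ for $t>\tau$. The network only gains edges and $Q_t$ only increases. At the last action, $x_\tau+2\Delta_\tau\mathbf 1_{S_\tau}=\xi+\xi_n$, $Q_\tau=q_n$ and $(Y-\frac12)^2=\frac14$. Hence $J_{t+1}\le\psi_t(\Delta_t)$ on $\{t\le\tau\}$.

Since $E[\Delta_t\mid\mathcal F_t]=0$, Jensen's inequality shows that $J$ is a supermartingale. It is bounded below by $-M$, and $J_1\le\Psi(Z_{n-1},0)$. Fatou's lemma gives (9).

*Step 2: symmetry.* The pairs $(D_i,q_i)$ all have the same law. Because $\sum_i(\xi+\xi_i)=(n+1)\xi$, the average of the $D_i$ is at least $\frac{n+1}nZ_n$. By Proposition 2, the average of the $q_i$ is at most $M/n$. Convexity and monotonicity of $\Psi$ turn (9) into

$$E\,\Psi\Big(\frac{n+1}nZ_n,\ \frac M{4n}\Big)\le E\,\Psi(Z_{n-1},0)\qquad\text{for every }n\ge1. \tag{10}$$

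*Step 3: iteration.* For the first choice of $\Psi$, (10) reads

$$(n+1)^2EZ_n^2\le n^2EZ_{n-1}^2+nM .$$

Summing gives $EZ_n^2\le\frac{nM}{2(n+1)}\le\frac M2$.

For the second choice, let $\lambda_*=1/(4\sqrt M)$. Apply (10) at sample size $k\le n$ with $\lambda=\lambda_*k/(n+1)$:

$$E\cosh\Big(\frac{\lambda_*(k+1)}{n+1}Z_k\Big)\le\exp\Big(\frac{2\lambda_*^2Mk}{(n+1)^2}\Big)\,E\cosh\Big(\frac{\lambda_*k}{n+1}Z_{k-1}\Big).$$

Chaining these inequalities for $k=1,\dots,n$ gives $E\cosh(\lambda_*Z_n)\le e^{\lambda_*^2M}=e^{1/16}$. By Markov's inequality, $P(\lambda_*Z_n>x)\le2e^{1/16}e^{-x}\le3e^{-x}$. ∎

**Proof of Theorem 4.** Proposition 1 with the minimising $f$ gives $\|\hat\Delta-\Delta\|\le2\beta+2\|\xi\|_G$. Minkowski's inequality and the first bound of Proposition 3 give (2). The second bound with $x=\log(3/\alpha)$ gives (3). ∎

**Proof of Proposition 5.** (a) Define $q_i'$ like $q_i$, but using only the possessions up to $i$. Repeat Step 1 above for possession $i$, conditionally on all earlier information. Drop the factor 2 in $x_t$ and $\psi_t$, and use $\Psi(z,y)=z^2-y$. This gives $EZ_i^2\le EZ_{i-1}^2+\frac14Eq_i'$, so $4EZ_n^2\le E\sum_iq_i'$.

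Add the $m$ edges of $G$ in time order. Let $\rho_j$ be the resistance across edge $j$ just after it is added. By the triangle inequality and monotonicity, $\sum_iq_i'\le\sum_j\rho_j$.

At most $M$ edges reach a new vertex. They have $\rho_j=1$ and leave the number of spanning trees unchanged. By Kirchhoff's formula, every other edge multiplies that number by $1/(1-\rho_j)\ge e^{\rho_j}$. The final number of spanning trees is at most $\binom{m+M}M\le(e(1+m/M))^M$. Thus

$$\sum_j\rho_j\le2M+M\log(1+m/M).$$

Since $Em\le2N$, the result follows from Jensen's inequality and Proposition 1.

(b) Let $f\in[0,1]^M$ be the model fitted without possession $i$, and let $k=\widehat{xT}-f$. Then $\mathcal B(k,k)=\sum k(S_t)(\Delta^f_t-\hat\Delta_t)$. By (1) for both fits, only the terms $k(S_t)\Delta_t^f$ of possession $i$ remain. Along that possession,

$$\tfrac12\mathcal E_G(k)=\sum_{t=1}^{\tau_i}k(S_t)\Delta^f_t=\sum_{t=1}^{\tau_i}\nabla k_t\,\big(Y-f(S_t)\big)\le\mathcal E_G(k)^{1/2}\sum_{t=1}^{\tau_i}R_G(S_{t-1},S_t)^{1/2}.$$

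Hence $\mathcal E_G(k)\le4\tau_i\sum_{t\le\tau_i}R_G(S_{t-1},S_t)$. Possession $i$ contributes at most $\mathcal E_G(k)$ to $\|\hat\Delta^{\rm out}-\hat\Delta\|^2$. Sum over $i$ and apply Foster's identity. ∎

**Proof of Theorem 6.** Write $d_j=\|\hat\Delta^{(j)}-\Delta\|$. By (3) and a union bound, with probability at least $1-\alpha$ we have $d_j\le2\beta_j+p_j$ for all $j$. On this event, fix $k$. The triangle inequality gives $\Gamma_k\le4\bar\beta_k$, so

$$\Gamma_{\hat k}+p_{\hat k}\le4\bar\beta_k+p_k .$$

If $\hat k\ge k$, then $d_{\hat k}\le2\bar\beta_k+p_{\hat k}\le6\bar\beta_k+p_k$. If $\hat k<k$, then $d_{\hat k}\le\Gamma_{\hat k}+p_{\hat k}+p_k+d_k\le6\bar\beta_k+3p_k$. ∎

**Proof of Theorem 7.** *Step 1: centred sums.* Let $z_t$ be functions of a possession with $|z_t|\le1$ and $E\sum z_t\mathbf 1_{S_t}=0$. We show that

$$E\Big\|\sum z_t\mathbf 1_{S_t}\Big\|_G^2\le H^4M. \tag{11}$$

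Let $\mathcal E_i$ be the part of $\mathcal E_G$ that comes from possession $i$. If this possession visits $s$, then $h(s)^2\le\tau_i\mathcal E_i(h)$ by the Cauchy–Schwarz inequality. It visits at most $\tau_i$ states. So, with $I_s$ the set of possessions visiting $s$,

$$\mathcal E_G(h)\ge\sum_s\kappa_sh(s)^2,\qquad \kappa_s=\sum_{i\in I_s}\tau_i^{-2}\ge\frac{|I_s|^2}{\sum_{i\in I_s}\tau_i^2},$$

where $s$ runs over the visited states. Let $U_{i,s}$ be the sum of $z_t$ over the visits of possession $i$ to $s$. By duality, the squared norm in (11) is at most

$$\sum_s\frac1{|I_s|^2}\Big(\sum_{i\in I_s}U_{i,s}\Big)^2\sum_{j\in I_s}\tau_j^2 .$$

Fix $s$ and condition on $I_s$. The possessions in $I_s$ are independent, with $EU_{i,s}=0$, $|U_{i,s}|\le\tau_i$ and $E\tau_i^4\le H^4$. A term $U_{i,s}U_{l,s}\tau_j^2$ with $i\ne l$ has mean zero, because $i$ or $l$ differs from $j$. The remaining $|I_s|^2$ terms each have mean at most $H^4$. This proves (11).

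*Step 2: expansion.* Let $\bar v$ and $\bar w$ attain the minima that define $\varepsilon_v$ and $\varepsilon_w$. They are cell averages, so $0\le\bar v\le1$ and $|\bar w|\le b$. Put

$$r_t=v(X_t)-\bar v(S_t),\qquad r_t'=w(X_t)-\bar w(S_t),\qquad u=\widehat{xT}-\bar v .$$

Let $c_t=a_t+w(X_t)$, $c_0=0$ and $\zeta_t=c_t-c_{t-1}$, so that $|\zeta_t|\le2b+1$. By summation by parts, (5) says that $E\sum h(X_t)\zeta_t=0$. Define

$$\xi=\sum\delta_t\mathbf 1_{S_t},\qquad\eta=\sum\zeta_t\mathbf 1_{S_t}.$$

Identity (8) holds with $\delta$ in place of $\Delta$. Summation by parts then gives $\sum c_t(\hat\Delta_t-\delta_t)=\sum\zeta_t(r_t-u(S_t))$. Since $a_t=c_t-\bar w(S_t)-r_t'$, and $\sum\bar w(S_t)\hat\Delta_t=0$ by (1),

$$N(\hat\theta-\theta)=\sum\big(\bar w(S_t)\delta_t+r_t\zeta_t\big)-\langle u,\eta\rangle-\sum r_t'(\hat\Delta_t-\delta_t). \tag{12}$$

By (4) and (5), each possession makes a centred contribution to the first sum, of size at most $(3b+1)\tau$. Moreover,

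$$E\tau^2\le\sum_sE\big[\tau^21\{s\text{ is visited}\}\big]\le H^2\sum_sP(s\text{ is visited})\le H^2E\tau .$$

So the first sum in (12) has expected absolute value at most $(3b+1)H\sqrt N$.

Apply Proposition 1 to the numbers $v(X_t)$ with $f=\bar v$. The other two terms of (12) are together at most

$$2\big(\|r\|+\|\xi\|_G\big)\big(\|r'\|+\|\eta\|_G\big)$$

in absolute value. Here $E\|r\|^2=N\varepsilon_v^2$ and $E\|r'\|^2=N\varepsilon_w^2$. By (11), $E\|\xi\|_G^2\le H^4M$ and $E\|\eta\|_G^2\le(2b+1)^2H^4M$. The Cauchy–Schwarz and Minkowski inequalities give the first claim.

Every point of a square cell is within $1/\sqrt{2M}$ of its centre. Hence $\varepsilon_v,\varepsilon_w\le L/\sqrt{2M}$, which gives (6). ∎

**Proof of Proposition 8.** In (a) and (c), the type of a possession is $\mathcal F_1$-measurable, and nothing more is learnt until its end.

(a) There are three types. With probability $(1-p)/2$, the possession is one action from state 1 with $V_1=0$. With the same probability, it is one action from state 2 with $V_1=1$. With probability $p$, it has $\ell$ actions that alternate between the two states, with $V_t=\frac12$ throughout. Taking $f=(0,1)$ shows that $E\beta^2\le np\ell/4$.

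If the types occur $n_1,n_2,n_3\ge1$ times, the Cauchy–Schwarz inequality gives, for every $f$,

$$\begin{aligned}\|\Delta^f-\Delta\|^2&\ge n_1f(1)^2+n_3(\ell-1)\big(f(2)-f(1)\big)^2+n_2\big(1-f(2)\big)^2\\&\ge\Big(\frac1{n_1}+\frac1{n_3(\ell-1)}+\frac1{n_2}\Big)^{-1}.\end{aligned}$$

By the law of large numbers and Fatou's lemma,

$$\liminf_{n\to\infty}\frac{E\min_f\|\Delta^f-\Delta\|^2}{np\ell/4}\ge4\Big(\frac{4p\ell}{1-p}+\frac\ell{\ell-1}\Big)^{-1}.$$

This exceeds $c^2$ if $\ell$ is large and then $p$ is small. The constant $C$ is negligible for large $n$.

(b) Take possessions of one action from a uniformly distributed state, with $V_1=\pi(S_1)$. Then $\beta=0$, and estimating $\Delta_1=Y-\pi(S_1)$ is the same as estimating $\pi(S_1)$. Give the $\pi(s)$ independent uniform priors. A state with $k$ visits has expected posterior variance $1/(6(k+2))$. It therefore contributes at least $k/(6(k+2))$ to the Bayes risk, which is at least $\frac1{18}$ if $k\ge1$. For $n\ge M$, each state is visited with probability at least $1-e^{-1}$. The Bayes risk is thus at least $M(1-e^{-1})/18>M/30$.

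(c) Take $m\ge\max\{3,1/\varepsilon\}$ and states $1,\dots,m+1$. A possession has a uniformly distributed type $j\in\{1,\dots,m\}$. It alternates between states $j$ and $j+1$ for $\ell$ actions, with $V_t=(j-\frac12)/m$ throughout. The function $f(s)=(s-1)/m$ is always within $1/(2m)$ of $V_t$.

By (1) and (7), $\mathcal E_G(\widehat{xT})=2\sum_iY_i\,\widehat{xT}(S_{\tau_i})\le2n$. Each type has limiting frequency $1/m$, so almost surely

$$\limsup_{n\to\infty}\big|\widehat{xT}(j+1)-\widehat{xT}(j)\big|\le\sqrt{2m/(\ell-1)}\qquad\text{for all }j.$$

For large $\ell$, the fitted values are therefore arbitrarily close to a constant. The true threat has variance $(1-m^{-2})/12>\frac1{16}$ over the actions, which gives the claim. ∎

**Proof of Proposition 9.** Take possessions of one action from a uniformly distributed position $x=(x_1,x_2)$, so that $N=n$. Let

$$P(a=1\mid x)=x_1,\qquad P(Y=1\mid x,a)=\tfrac13a+\tfrac23(1-x_1).$$

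Then $v(x)=(2-x_1)/3$ and $w(x)=-x_1$. Also $E\theta=E\,\mathrm{Cov}(a,Y\mid x)=\frac1{18}$.

The fitted value of a cell is its mean outcome. A cell $s$ with $k\ge1$ actions therefore contributes $(k-1)\mathrm{Cov}(a,Y\mid s)$ to $N\hat\theta$ in expectation. Within a cell, $x_1$ has variance $1/(12M)$. So the average of these covariances over the cells is $\frac1{18}-\frac1{36M}$.

The cells are equally likely. With $W$ the number of occupied cells, it follows that

$$E(\theta-\hat\theta)=\frac1{18}-\Big(1-\frac{EW}N\Big)\Big(\frac1{18}-\frac1{36M}\Big)\ge\frac1{36M}+\frac{EW}{36N}.$$

Finally, $EW\ge M(1-e^{-N/M})\ge\frac12\min\{M,N\}$. ∎
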